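# On the Undecidability of Success Conditioning under State Aliasing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Success conditioning improves a policy by fitting it to its own successful trajectories. When every state has its own action distribution, the iteration is known to converge to an optimal policy. We show that once states may share an action distribution, convergence to an optimal policy is undecidable. No algorithm can tell whether the iteration, started from a small random perturbation of the uniform policy, approaches the optimal value with positive probability, or whether it does so almost surely. From the uniform policy itself, no algorithm predicts the limit in elementary time. The instances have a finite horizon, two actions, deterministic transitions, and a policy that always succeeds. The two limits that cannot be distinguished are $1$ and an arbitrarily small $\delta$. These results follow from a simulation theorem: although it increases a fixed polynomial at every step, success conditioning can be programmed to decide any elementary recursive predicate.

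## 1 Introduction

Success conditioning (SC) trains a policy on its own successes. One runs the current policy, keeps the trajectories that achieve the goal, and fits a new policy to them by maximum likelihood. Repeating this step gives the expectation-maximization (EM) approach to control [1, 2]. It is also the idealized form of rejection-sampling fine-tuning for language models [3].

The theory of SC is encouraging when each state has its own action distribution. Russo [4] identified the trust-region problem that one step solves. Štrupl et al. [5] and Brun and Sun [6] proved that the iterates converge to an optimal policy, and Brun and Sun gave explicit iteration bounds. In applications, however, the policy shares parameters among states. The simplest form of sharing is *state aliasing*, in which the policy sees only an observation of the state. SC still improves at every step, but it may converge to a poor policy. One would like a criterion that identifies the instances on which the convergence theorem survives.

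In this work, we prove that no such criterion can be checked by an algorithm. We compile arithmetic programs into aliased Markov decision processes (MDPs) so that the limit of SC reveals the output of the program (Theorem 1). It follows that convergence to the optimal value from a random initial policy is undecidable. This remains true on one fixed MDP when the range of the initial policy is the input (Theorem 2). For the uniform initial policy, predicting the limit takes more time than any tower of exponentials of fixed height (Theorem 3). All of these results are unconditional. On the same instances, SC without aliasing is optimal after one step.

The closest earlier results show that predicting the output of a policy iteration rule [7] or of the $k$-means method [8] is PSPACE-hard. Those algorithms move on finite sets, so their outcomes are decidable. Andrade et al. [9] proved that replicator dynamics in general matrix games are Turing complete, but those dynamics need not increase any objective. To our knowledge, undecidability has not been shown for a policy improvement or EM iteration. Appendix A gives a fuller comparison.

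## 2 Problem Description

An *aliased MDP* is a finite acyclic MDP with actions $\{0,1\}$ and a rational initial distribution, together with a map $\phi$ that assigns an observation to each nonterminal state. Every terminal state is labeled a success or a failure. A policy $\pi$ takes action $a$ with probability $\pi(a\mid o)$ at every state with observation $o$. We write $V(\pi)$ for its probability of success, and $\mathcal B$ for the set of policies whose action probabilities all lie in $[1/4,3/4]$.

Our hardness results hold within the following class.

**Assumption 1.** Transitions are deterministic, and some policy has $V(\pi)=1$.

The first condition matches language-model training, where the only outside randomness is the prompt. The second says that aliasing causes no approximation error.

### 2.1 The Success Conditioning Update

Define the success counts
$$n_\pi(o,a):=\mathbb E_\pi\big[\mathbf 1\{\text{success}\}\cdot\#\{t:\phi(s_t)=o,\ a_t=a\}\big].$$
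The policy that maximizes the expected log-likelihood of the successful trajectories of $\pi_k$ is
$$\pi_{k+1}(a\mid o)=\frac{n_{\pi_k}(o,a)}{n_{\pi_k}(o,0)+n_{\pi_k}(o,1)}. \tag{1}$$
The denominators are positive in all our instances. If $\phi$ is injective, then (1) is the update $\pi_{k+1}(a\mid s)\propto\pi_k(a\mid s)Q_{\pi_k}(s,a)$ studied in [4, 5, 6]. In that case, under Assumption 1, one step from $\mathcal B$ removes every action that makes success impossible, and so gives value $1$.

Write $V_k:=V(\pi_k)$. This sequence is nondecreasing for every $\phi$, as in the Baum–Eagon inequality [10]. Indeed, Jensen's inequality gives
$$\log\frac{V_{k+1}}{V_k}\ \ge\ \frac1{V_k}\sum_{o,a}n_{\pi_k}(o,a)\log\frac{\pi_{k+1}(a\mid o)}{\pi_k(a\mid o)}\ \ge\ 0 .$$

### 2.2 Polynomial Form of the Update

We name each observation by a variable $z$, the probability of action $1$ there, and write $\bar z$ for the probability of action $0$. Summing over successful trajectories expresses $V$ as a polynomial in these variables with nonnegative coefficients. We treat $z$ and $\bar z$ as independent when differentiating, and use a superscript $+$ for the next iterate. Then (1) reads
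$$\frac{z^+}{\bar z^+}=\frac{z\,\partial_zV}{\bar z\,\partial_{\bar z}V}. \tag{2}$$
Conversely, every monomial is the success probability of a *script*. This is a path of states that presents the observations of the monomial in turn and ends in failure at the first wrong action.

### 2.3 Arithmetic Programs

A *program* $f$ is a list of $m\ge1$ instructions. Each applies one of the operations
$$X+Y,\qquad \max(X-Y,0),\qquad \lfloor X/Y\rfloor,\qquad 2^X$$
to the constant $1$, the inputs $N_1,N_2\in\mathbb Z_{\ge0}$, or earlier results. We set $\lfloor X/0\rfloor=0$. The last result is $f(N_1,N_2)$.

Let $\operatorname{tow}_0(N)=N$ and $\operatorname{tow}_{j+1}(N)=2^{\operatorname{tow}_j(N)}$. A function is *elementary* if, for some fixed $j$, it is computable in time $\operatorname{tow}_j$ of the input length. We use the following theorem of Mazzanti [11]; see also Marchenkov [12].

> Every elementary function on the nonnegative integers is a composition of the four operations above, constants, and projections.

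Index Turing machines by their binary descriptions. Then there is one fixed program $\operatorname{halt}(e,N)$ that returns $1$ if machine $e$ halts on the empty input within $N$ steps, and $0$ otherwise.

## 3 Computation in Noisy Cascades

In Section 4, we make the log-odds of SC follow a piecewise-linear recursion up to bounded errors. This section shows that such recursions can evaluate programs, whatever the errors are.

An *expression* is built from variables and integer constants using $+$, $-$ and $\max$. Its *size* is its length, with constants written in unary. Minima, absolute values, positive parts $(\cdot)_+$ and medians are expressions. An expression is Lipschitz in the maximum norm, with constant at most its size. It is positively homogeneous if it has no nonzero constants.

A *cascade* is an ordered list of *nodes*. Each node has an integer *degree* $d\ge1$, a *drive* $g$, and possibly a *hold* $h$. Both $g$ and $h$ are expressions in the earlier nodes and two inputs $\xi_1,\xi_2$. A node without a hold has $h=-\infty$.

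Given input sequences in $[0,1]$, a *run* assigns to each node a real sequence $v(k)$, with $|v(0)|\le1$, such that at every step:

- **(R1)** $\min(0,dv+g)-1\le v^+\le\max(0,dv+g)+1$;
- **(R2)** $|v^+-dv-g|\le1+(h+|g|)_+$;
- **(R3)** $|v^+|\le1$ whenever $h\ge d|v|+|g|$.

Thus a node follows $v^+\approx dv+g$ when its hold is very negative, and stays near zero when its hold is large.

For $d\ge2$ and an expression $s$, called the *signal*, the *launcher* $\mathsf L(d,s)$ is the node with degree $d$, drive $2d$, and hold $3d-5d\min(s_+,1)$. It *launches* at the first time its value exceeds $10$. Lemma 1 describes its behavior. All lemmas are proved in Appendix B.

**Lemma 1.** *In every run, $v=\mathsf L(d,s)$ has the following properties.*

1. *At all times, $v\ge-1$ and $|v^+-dv|\le4d$.*
2. *If $s\le0$ at all times before $k$, then $|v(k)|\le1$.*
3. *If $s\ge1$, then $v^+\ge2v+3$. After three consecutive such steps, $v$ has launched.*
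4. *If $v$ launches at time $\sigma$, then $8+2d^{k-\sigma}<v(k)\le18d^{k-\sigma+1}$ for all $k\ge\sigma$.*

We first evaluate programs without errors. An *exact system* is a cascade with no holds and three inputs $u_0,u_1,u_2$, whose drives have no nonzero constants. Its nodes start at $0$ and obey $v^+=dv+g$ exactly.

**Lemma 2.** *From a program $f$ with $m$ instructions, one can construct in polynomial time an exact system with $O(m)$ nodes, degrees at most $2$, and drives of bounded size, with the following property. Let $0=N_0\le N_1\le N_2$ be integers, and let $u_i(t)=\mathbf 1\{t\ge N_2-N_i\}$. Then the last node is $0$ up to some time that is at most $\operatorname{tow}_{2m+2}(N_2)$. At all later times it equals $1$ if $f(N_1,N_2)>0$, and $-1$ otherwise.*

A noisy cascade receives its inputs as approximate times. We say that $\xi_i$ *switches at* $r_i\ge0$ if $\xi_i(k)\le1/2$ for $k\le r_i-2$ and $\xi_i(k)\ge3/4$ for $k\ge r_i$. Let $C_0$ be a sufficiently large absolute integer, and consider the pairs of nonnegative integers with
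$$|N_1-r_1|\le C_0,\qquad |N_2-\max(r_1,r_2)|\le C_0 . \tag{3}$$
The program $f$ *accepts* $r=(r_1,r_2)$ if $f>0$ on all these pairs. It *rejects* $r$ if $f=0$ on all of them.

**Proposition 1.** *From a program $f$ with $m$ instructions, one can construct in polynomial time a cascade with $O(m)$ nodes whose last node is a launcher $w$ of any prescribed degree $d_*\ge2$. The signal of $w$, and the degrees and expressions of all other nodes, have size bounded by an absolute constant. In every run whose inputs switch at $r_1$ and $r_2$:*

1. *if $f$ accepts $r$, then $w$ launches;*
2. *if $f$ rejects $r$, then $|w(k)|\le1$ for all $k$.*

Errors can grow geometrically during the computation. We therefore hold the exact system near zero until a clock is so large that the errors are negligible in units of the clock. A hold may be only partly released at some step, which corrupts the computation. To handle this, we run seven copies with different release thresholds and take their median. The use of shifted copies to outvote a bad threshold comes from Daskalakis et al. [13]. Finally, we store the answer before the errors become large.

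*Proof.* Constants implicit in $O(\cdot)$ and $\asymp$ are absolute.

**Step 1: reading the inputs.** Let the clock $\ell$ have degree $1$, drive $2$, and no hold. It increases by between $1$ and $3$ at each step, so $k-1\le\ell(k)\le3k+1$. Define
$$p_0=\mathsf L(2,1),\qquad p_i=\mathsf L\big(2,\ \min(4\xi_i-2,\ p_{i-1}-10)\big)\quad(i=1,2),$$
and let $\sigma_i$ be the launch time of $p_i$. Lemma 1 gives $p_0(k)\ge2^{k+1}-3$. The signal of $p_i$ is at most $0$ when $k\le r_i-2$ or $k<\sigma_{i-1}$. It is at least $1$ when $k\ge\max(r_i,\sigma_{i-1}+1)$. Hence $1\le\sigma_0<\sigma_1<\sigma_2$, and
$$\sigma_0\le3,\qquad \sigma_1=r_1+O(1),\qquad \sigma_2=\max(r_1,r_2)+O(1). \tag{4}$$

**Step 2: waiting.** Let $J=2m+J_0$, where $J_0$ is a large absolute constant. Put $c_0=p_2$. For $i=1,\dots,J$, add the node $b_i=\mathsf L(3,c_{i-1}-10)$, followed by a node $c_i$ with degree $1$, drive $2-3(p_0-b_i)_+$, and no hold. Let $\tau_i$ be the first time that $c_i>10$, so $\tau_0=\sigma_2\ge3$. We claim that $c_i(k)\to\infty$ and $\tau_i>2^{\tau_{i-1}}$.

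If $c_{i-1}\to\infty$, then $b_i$ launches and grows like $3^k$, so it eventually stays above $p_0$. From then on $c_i^+\ge c_i+1$. This proves the first claim by induction.

For the second claim, note that $c_i^+\le c_i+3$ always, so $c_i(k)\le7$ for $k\le2$. For $2\le k\le\tau_{i-1}$ we have $b_i(k)\le1$. Thus $p_0-b_i\ge2^k$ and $c_i^+\le c_i+3-3\cdot2^k$ at these times. It follows that $c_i\le7$ through time $\tau_{i-1}$, and that
$$c_i(\tau_{i-1}+1)\le10-3\cdot2^{\tau_{i-1}}.$$
More than $2^{\tau_{i-1}}$ further steps are needed to exceed $10$, as claimed.

Add the node $b=\mathsf L(4,c_J-10)$. It launches at a time $\beta>\operatorname{tow}_J(\sigma_2)$.

**Step 3: sharp thresholds.** Let $D\ge2$ be an absolute bound on the degree plus the drive size of every node in Lemma 2. Set $\Gamma=\max(43,2D+3)$, and define
$$\theta_i=\Gamma+\sum_{l=i}^2p_l,\qquad \rho_i=b/\theta_i\qquad(i=0,1,2).$$
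By Lemma 1, $\theta_i\ge\Gamma-3$ and $\theta_i^+\le2\theta_i$. If $\rho_i\ge1$, then $b\ge40$, so $b^+\ge4b-16\ge3.6\,b$ and $\rho_i^+\ge1.8\,\rho_i$. Each $\rho_i$ therefore lies in $(9.5,16.5)$ at most once.

Call $j\in\{10,\dots,16\}$ *clean* if no $\rho_i$ ever lies in $(j-\frac12,j+\frac12)$. At least four of the seven values are clean. For a clean $j$, let $T_{ij}$ be the first time that $\rho_i>j$. Then
$$b-j\theta_i\le-\theta_i/2\quad(k<T_{ij}),\qquad b-j\theta_i\ge\theta_i/2\quad(k\ge T_{ij}). \tag{5}$$

Before time $\beta$, every $\rho_i$ is less than $1$. For $k\ge\beta$, Lemma 1 gives $\theta_0\ge\theta_1\ge\theta_2$, $\theta_i\asymp2^{k-\sigma_i}$, and $b\asymp4^{k-\beta}$. Consequently
$$T_{2j}\le T_{1j}\le T_{0j},\qquad T_{ij}=2\beta-\sigma_i+O(1). \tag{6}$$
The integers $N_i:=T_{0j}-T_{ij}$, which may depend on $j$, satisfy $0=N_0\le N_1\le N_2$. By (4) and (6), they satisfy (3) for a suitable absolute $C_0$.

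**Step 4: running the program.** For each $j\in\{10,\dots,16\}$, add a copy of the exact system of Lemma 2. In copy $j$, replace the input $u_i$ by
$$U_{ij}=\big(\min(b-j\theta_i,\ \ell)\big)_+,$$
and give every node the hold $j\theta_2-b$. Denote the last node of the copy by $\mathrm{out}_j$.

Fix a clean $j$ and write $T=T_{2j}$. Before time $T$, (5) shows that every $U_{ij}$ is zero and that the hold is at least $\theta_2/2\ge D$. By (R3) and induction, all nodes of the copy lie in $[-1,1]$ through time $T$.

Put $k^*=2\beta+\lfloor\sqrt{\log_2\beta}\rfloor$. Recall that $\beta>\operatorname{tow}_J(\sigma_2)$ and $N_2=\sigma_2+O(1)$. A large enough $J_0$ makes $\beta$ larger than any given absolute constant, and ensures that
$$T+\operatorname{tow}_{2m+2}(N_2)+3\ \le\ k^*\ \le\ T+2\sqrt{\log_2\beta}. \tag{7}$$
It also ensures that $\theta_2\ge2^\beta$ and $\beta\le\ell\le10\beta$ throughout $[T,k^*]$. On this interval, (5) shows that the hold is at most $-2^{\beta-1}$, and that $U_{ij}(T+t)=\ell(T+t)\,u_i(t)$ with $u_i$ as in Lemma 2.

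Let $L=\ell(T)$, and let $\mathbf x(t)$ be the state of the exact system, so $\|\mathbf x(t)\|_\infty\le D^t$. Let $e_t$ be the distance in maximum norm between $L\,\mathbf x(t)$ and the state of copy $j$ at time $T+t$. We show by induction that $e_t\le(5D)^t$ while $T+t\le k^*$. This holds at $t=0$.

By (7), $(5D)^t=\beta^{o(1)}$ on this interval. The inductive hypothesis thus bounds every drive of the copy by $\beta^2\le2^{\beta-1}$ in absolute value, so the error allowed by (R2) is $1$. The drives are homogeneous and Lipschitz, and $|\ell(T+t)-L|\le3t$. Hence
$$e_{t+1}\le D\max(e_t,3t)+1\le(5D)^{t+1}.$$
In particular, throughout $[T,k^*]$, the node $\mathrm{out}_j$ differs from $\ell$ times the exact output by at most $(5D)^t+3t\le\ell/8$.

**Step 5: storing the answer.** Let $\mu$ be the median of the seven nodes $\mathrm{out}_j$, and let $s_{\rm yes}=2\mu-\ell-3$ and $s_{\rm no}=-2\mu-\ell-3$. The final two nodes are
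$$w'=\mathsf L(2,s_{\rm no}),\qquad w=\mathsf L\big(d_*,\ \min(s_{\rm yes},\ 10-w')\big).$$
Any upper or lower bound that holds for all clean copies also holds for $\mu$.

Suppose that $f$ accepts $r$. Step 4 gives $\mu\ge-\max(1,\ell/8)$, and hence $s_{\rm no}\le0$, at all times $k\le k^*$. By (7) and Lemma 2, it also gives $\mu\ge7\ell/8$, and hence $s_{\rm yes}\ge1$, at the times $k^*-2$, $k^*-1$ and $k^*$. Thus $w'\le1$ through time $k^*$, and $w$ launches.

If $f$ rejects $r$, the two signals exchange roles. Then $s_{\rm yes}\le0$ through time $k^*$, and $w'>10$ at all later times. The signal of $w$ is never positive, so $|w|\le1$ forever. ∎

## 4 Limiting Behavior of Success Conditioning under Aliasing

We now realize the cascade by SC. There are two obstacles. First, a term of $V$ that lets one variable read another also changes the update of the variable being read. We suppress this feedback by giving later nodes much smaller weights. Second, the answer is then stored in a very small term of $V$, yet it must determine the limit of $V$. We let that term compete for one observation with a term of large coefficient and high degree.

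Take the cascade of Proposition 1, with nodes $v_1,\dots,v_n$ and $v_n=w$. Introduce observations $z_1,\dots,z_n$ and $q_1,q_2$. For an integer $K$, put
$$v_i=\frac1K\log_2\frac{z_i}{\bar z_i},\qquad \Phi_i=q_i^2+\bar q_i^2,\qquad \xi_i=\log_2(2\Phi_i)\in[0,1]. \tag{8}$$

We translate each expression $g$ into a rational function $\hat g$ by the usual correspondence between max-plus and ordinary arithmetic [14]. Replace $v_i$ by $z_i/\bar z_i$, the input $\xi_i$ by $(2\Phi_i)^K$, and a constant $c$ by $2^{Kc}$. Replace $+$, $-$ and $\max$ by multiplication, division and addition.

Clearing denominators gives $\hat g_i=A_i/B_i$ and $\hat h_i=H_i/B_i$. Here $A_i,B_i,H_i$ are polynomials with nonnegative integer coefficients in $\Phi_1,\Phi_2$ and the variables $z_l,\bar z_l$ with $l<i$. The polynomials $A_i$ and $B_i$ are nonzero, and we take $H_i=0$ for a node without a hold. Define
$$F_i=A_iz_i^{d_i}+B_i\bar z_i^{d_i}+H_iz_i^{d_i}\bar z_i^{d_i}.$$

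**Lemma 3.** *Suppose that the drive and hold of node $i$ have size at most $S$, and that $K\ge3S+d_i+2$. If $z_i^+/\bar z_i^+$ is within a factor of $2$ of $(z_i\partial_{z_i}F_i)/(\bar z_i\partial_{\bar z_i}F_i)$, then node $i$ satisfies (R1)–(R3) at that step.*

We fix the constants in the following order. By (R1), there is an absolute integer $D_1\ge2$ such that
$$|v_i(k)|\le D_1^k\quad\text{for all } i<n, \tag{9}$$
provided the conditions of a run have held up to time $k$. This bound does not depend on $d_*$. Set $M=2D_1$ and $d_*=2M$. Then fix an absolute $K$ for which Lemma 3 applies to every node. The degrees and coefficient sums of the $F_i$ are now bounded by absolute constants. Below, $C$ denotes absolute constants that may change from line to line.

Add three observations $\eta,x,y$, and put $F_0=1$ and $F_{n+1}=\bar z_n^{d_*}\bar y^{d_*}$. For a rational $\delta\in(0,1/2]$, a small rational $\kappa>0$, and a positive integer $E$, define
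$$V=(1-\delta)\,x^Ey^{d_*}+\delta\bar\eta+\delta\sum_{i=0}^{n+1}\kappa^{i+1}\eta^{M+i}F_i . \tag{10}$$

This is the success polynomial of the following aliased MDP. With probability $1-\delta$, start the script of $x^Ey^{d_*}$. Otherwise, draw a monomial of the sum in (10) with probability equal to its coefficient, and start at a state that shows $\eta$. Action $0$ there succeeds immediately. Action $1$ continues with the script of the rest of the monomial. For small $\kappa$ the coefficients sum to at most $1$. The remaining probability goes to a state showing $\eta$ at which action $0$ succeeds and action $1$ fails.

All randomness is in the initial state, and any policy with $\eta=0$ and $x=y=1$ always succeeds. Assumption 1 therefore holds.

**Proposition 2.** *Let $\kappa$ be a sufficiently small absolute constant, and let $\pi_0\in\mathcal B$. Under SC, the quantities (8) form a run of the cascade, and*
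$$2^{-CM^k}\le\eta_k\le(3/4)^{M^k}. \tag{11}$$
*If initially $|q_i-\frac12|=2^{-r_i}$, then $\xi_i$ switches at $r_i$.*

*Proof.* At every observation other than $x$, both actions occur in (10), so their probabilities stay positive. If $\eta\le3/4$, then (2) gives
$$\kappa\eta^M\ \le\ \frac{\eta^+}{\bar\eta^+}=\frac1{\bar\eta}\sum_{i=0}^{n+1}(M+i)\kappa^{i+1}\eta^{M+i}F_i\ \le\ C\kappa\eta^M .$$
For small $\kappa$, this yields $\kappa\eta^M/2\le\eta^+\le\eta^M$, and (11) follows.

Initially $|v_i|\le(\log_23)/K\le1$. Suppose that the conditions of a run have held up to time $k$. By (9) and $\Phi_1,\Phi_2\ge1/2$, we have $A_i,B_i\ge2^{-CD_1^k}$ for all $i\le n$.

Consider a node $i<n$. By (9) again, the term of (10) containing $F_i$ contributes at least $\delta\kappa^{i+1}\eta^{M+i}2^{-CD_1^k}$ to each of the two counts of $z_i$. Earlier terms do not involve $z_i$. The later terms together contribute at most $C\delta\kappa^{i+2}\eta^{M+i+1}$ to each count. The ratio of the second contribution to the first is at most
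$$C\kappa\,(3/4)^{M^k}2^{CD_1^k}. \tag{12}$$
These constants do not depend on $\kappa$, and $M=2D_1$. So (12) is at most $1$ for all $k$ once $\kappa$ is small.

For node $n$, the only later term is the one containing $F_{n+1}$. It contributes only to the count of action $0$, and it contains the factor $\bar z_n^{d_*}$. Its ratio to the contribution of $F_n$ is at most $\kappa\eta/B_n$, which is again bounded by (12).

In both cases, each count is between one and two times the contribution of $F_i$. Lemma 3 completes the induction.

Finally, $V$ depends on $q_i$ and $\bar q_i$ only through $\Phi_i$. By (2), the odds of $q_i$ are squared at each step. Therefore
$$2\Phi_i(k)=1+\tanh^2\!\big(2^k\operatorname{artanh}2^{1-r_i}\big).$$
Since $r_i\ge2$, the argument of $\tanh$ is at most $0.55$ for $k\le r_i-2$, and at least $2$ for $k\ge r_i$. These bounds give $\xi_i\le1/2$ and $\xi_i\ge3/4$, respectively. ∎

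Theorem 1 combines the two propositions and shows that the last node determines the limit.

**Theorem 1.** *Given a program $f$ and a rational $\delta\in(0,1/2]$, one can construct in polynomial time an aliased MDP that satisfies Assumption 1 and has two distinguished observations $q_1,q_2$ with the following property. Let $\pi_0\in\mathcal B$ satisfy $|\pi_0(1\mid q_i)-\frac12|=2^{-r_i}$ for $i=1,2$.*

1. *If $f$ accepts $r$, then $V_k\to1$.*
2. *If $f$ rejects $r$, then $V_k\to\delta$, and $V_k\le\delta$ for all $k$.*

*If $f$ does not use its inputs, the distinguished observations can be omitted. Then, for every $\pi_0\in\mathcal B$, the first outcome holds if $f>0$ and the second holds if $f=0$.*

*Proof.* We use (10), with $\kappa$ as in Proposition 2. Since $\bar x$ does not occur in (10), we have $x_k=1$ for $k\ge1$. Let $\zeta_k=\log_2(y_k/\bar y_k)$. By (2),
$$\zeta_{k+1}=d_*\zeta_k+\gamma_k,\qquad \gamma_k:=\log_2\frac{(1-\delta)\,x_k^E}{\delta\,\kappa^{n+2}\,\eta_k^{M+n+1}\,\bar z_n(k)^{d_*}}.$$
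Consequently
$$d_*^{-k}\zeta_k=\zeta_0+\sum_{j<k}d_*^{-j-1}\gamma_j. \tag{13}$$

Suppose that $f$ accepts $r$. By Propositions 1 and 2, $w$ launches at some time $\sigma$. For $j\ge\sigma$, Lemma 1 gives
$$\gamma_j\ge\log_2\big(1/\bar z_n(j)\big)\ge Kw(j)\ge d_*^{\,j-\sigma}.$$
The series in (13) thus diverges to $+\infty$, and $y_k\to1$. Since $\eta_k\to0$, we obtain $V_k\to1$.

Suppose that $f$ rejects $r$. Then $|w|\le1$, so $\bar z_n\ge1/(1+2^K)$ at all times. Using (11), $d_*=2M$ and $x_0\le3/4$ in (13), we find for every $k\ge1$ that
$$d_*^{-k}\zeta_k\le C\big(n+\log_2(1/\delta)\big)-\frac{E}{d_*}\log_2\frac43 .$$
Choose $E=O(n+\log(1/\delta))$ so that the right side is at most $-1$. Then $y_k\to0$ and $V_k\to\delta$. Monotonicity gives $V_k\le\delta$ for all $k$.

The polynomial (10) has $O(m)$ monomials, each of degree $O(m+\log(1/\delta))$, so the construction takes polynomial time. For the last statement, replace $\Phi_1$ and $\Phi_2$ by the constant $1$. Both inputs are then identically $1$ and switch at $0$, and the argument is unchanged. ∎

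Theorem 1 says that SC can count the leading zeros in its initial deviation from the uniform policy, up to a bounded error, and run a program on the result. The output decides whether SC solves the MDP or almost always fails.

## 5 Undecidability of Convergence

A program simulates only a bounded computation. A random initial policy removes this restriction, because it supplies arbitrarily large time bounds with positive probability.

Fix any $\varepsilon\in(0,1/4]$ and any rational $\delta\in(0,1/2]$. A *random start* draws the probabilities $\pi_0(1\mid o)$ independently and uniformly from $[\frac12-\varepsilon,\frac12+\varepsilon]$.

**Theorem 2.** *The following questions are undecidable for aliased MDPs that satisfy Assumption 1.*

1. *Given the MDP, does $V_k\to1$ with positive probability from a random start? This is undecidable even if the alternative is that $\sup_kV_k\le\delta$ almost surely.*
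2. *Given the MDP, does $V_k\to1$ almost surely from a random start?*
3. *For one fixed MDP, given a full-dimensional box in $\mathcal B$ with rational corners, does $V_k\to1$ for almost every $\pi_0$ in the box?*

*Proof.* We reduce from the halting problem for a machine $e$. Almost every $\pi_0$ has finite $r_1$ and $r_2$.

For the first question, apply Theorem 1 to $f(N_1,N_2)=\operatorname{halt}(e,N_2)$. If $e$ never halts, then $f$ rejects every $r$, so $\sup_kV_k\le\delta$ almost surely. If $e$ halts after $t$ steps, then $f$ accepts $r$ whenever $r_2\ge t+C_0$. In that case $V_k\to1$ for almost every $\pi_0$ in a neighborhood of the uniform policy.

For the second question, use $f=1-\operatorname{halt}(e,N_2)$, which exchanges the two outcomes.

For the third question, use the fixed program
$$f(N_1,N_2)=1-\operatorname{halt}\big(\lfloor N_1/(10C_0)\rfloor,\ N_2\big).$$
Given $e$, take the box of policies in $\mathcal B$ with $\pi_0(1\mid q_1)>\frac12$ and $(10e+4)C_0\le r_1\le(10e+5)C_0$. Every $N_1$ allowed by (3) then has $\lfloor N_1/(10C_0)\rfloor=e$. As before, $V_k\to1$ almost everywhere in the box exactly when $e$ never halts. ∎

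The same instances limit what random restarts can achieve.

**Corollary 1.** *There is no computable function $B$ such that, on every instance of size $n$ where a random start gives $V_k\to1$ with positive probability, this probability is at least $1/B(n)$.*

*Proof.* In the first reduction above, suppose that $e$ halts after exactly $t$ steps. Then $f$ rejects $r$ unless $\max(r_1,r_2)\ge t-C_0$, an event of probability at most $2^{C_0+1-t}/\varepsilon$. A computable $B$ would give a computable bound on $t$, and so would decide the halting problem. ∎

Theorem 3 treats a single trajectory of SC, with no randomness in the start.

**Theorem 3.** *For no fixed $j$ is there an algorithm that runs in time $\operatorname{tow}_j(n)$ on instances of size $n$ satisfying Assumption 1 and distinguishes $V_k\to1$ from $\sup_kV_k\le\delta$, where $\pi_0$ is the uniform policy. This holds even for instances on which all $\pi_0\in\mathcal B$ give the same limit.*

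*Proof.* Let a machine $e$ and a unary integer $m$ be given. The number $e$ is computed from $1$ by $O(\log e)$ additions, and $\operatorname{tow}_m(1)$ by $m$ exponentiations. Hence $\operatorname{halt}(e,\operatorname{tow}_m(1))$ is a program without inputs, of length $O(m+\log e)$. Theorem 1 therefore reduces to our problem, in polynomial time, the question of whether $e$ halts within $\operatorname{tow}_m(1)$ steps. By the time hierarchy theorem, that question has no elementary-time algorithm; see also [15]. ∎

## 6 Discussion and Conclusion

Without aliasing, SC converges to an optimal policy from every initial policy of full support [5, 6]. With aliasing, Theorem 2 shows that every algorithmically checkable sufficient condition for almost-sure convergence must miss some instances on which it occurs. In particular, the outcome cannot be computed from the stationary points and local maxima of $V$. Those form semialgebraic sets, which can be found by quantifier elimination. The difficulty lies in the basins of attraction of the iteration.

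The results carry over to several related settings. An aliased policy is a softmax-linear policy with indicator features, allowing infinite weights, so they apply to linear function approximation. Padding all trajectories to a common length makes a discount factor multiply $V$ by a constant, so they apply to discounted problems. Update (1) is also EM for the single observed event "success", with the trajectory as missing data. The same hardness therefore holds for EM in finite latent-variable models in which some distributions are known and others are tied.

These are worst-case results about the exact iteration. The construction uses probabilities far smaller than a sample could detect, and it runs for an enormous number of iterations. It limits what a general convergence theory can establish, but it does not predict the behavior of sampled or smoothed versions of SC.

Three questions remain open. We do not know whether the limit from the uniform policy is decidable at all. We do not know whether convergence from *every* initial policy of full support is decidable, since our reduction needs the start to lie in $\mathcal B$. Finally, we do not know whether Theorem 2 holds for Baum–Welch training of hidden Markov models with no fixed or tied parameters.

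## Appendix A: Comparison to Earlier Hardness Results

Planning under partial observation is undecidable for an infinite horizon and unrestricted policies [16]. Optimizing a stochastic controller of fixed size is NP-hard and lies in PSPACE [17]. Those results concern the optimization problem. In our instances that problem is trivial: setting $\eta=0$ and $x=y=1$ is optimal. The hardness comes entirely from the behavior of SC.

Exponential iteration lower bounds are known for softmax policy gradient [18, 19]. In potential games, there are exponential lower bounds for follow-the-regularized-leader and doubly exponential ones for fictitious play [20]. In these examples, an action is suppressed and then needs a long time to recover. The same effect accounts for the growing blocks of iterations in the upper bound of Brun and Sun [6], and Step 2 of Proposition 1 exploits it. Slow convergence alone does not make a limit hard to predict. Here the delay serves to create the precision needed for exact arithmetic.

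Undecidability results for dynamical systems, such as [9, 21], simulate a machine step by step through feedback. A cascade has no feedback between nodes, which is what allows it to be embedded in an ascent method. Each instruction is executed once. The theorem of Mazzanti [11] replaces the loop of the machine by a fixed arithmetic expression, and the initial policy supplies the time bound.

## Appendix B: Deferred Proofs

### Proof of Lemma 1

If $v\ge-1$, then $dv+2d>0$, so (R1) gives $-1\le v^+\le dv+2d+1$. Since $h+|g|\le5d$, (R2) gives $v^+\ge dv-3d-1$. This proves the first property.

If $s\le0$ and $|v|\le1$, then $h=3d\ge d|v|+|g|$. The second property follows from (R3) by induction.

If $s\ge1$, then $h+|g|=0$, and (R2) gives $v^+\ge d(v+2)-1\ge2v+3$. Three such steps from $v\ge-1$ give $v\ge13$. This proves the third property.

Since $d\ge2$, the first property implies $v^+-8\ge d(v-8)$ and $v^++8\le d(v+8)$. The fourth property follows from $v(\sigma)>10\ge v(\sigma-1)$. ∎

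### Proof of Lemma 2

Write $N=N_2$. Since $u_2\equiv1$, we write $1$ for $u_2$ inside expressions. For an expression $g$, let $\Sigma g$ be a new node with degree $1$ and drive $g$. Its value at time $t$ is $\sum_{t'<t}g(t')$. An *impulse* of height $G$ at time $t$ is an expression that equals $G$ at time $t$ and $0$ at all other times.

**The first impulse.** Introduce nodes
$$\alpha^+=2\alpha+1,\qquad \psi^+=2\psi+u_0,\qquad \omega^+=2\omega+2(\psi+u_0).$$
Then $\alpha+1=2^t$. Both $\psi+u_0$ and $\omega$ vanish before time $N$. At time $N+j$ they equal $2^j$ and $j2^j$, respectively. The expression
$$I_1=\big(\psi+u_0-|\omega-\alpha-1|\big)_+$$
therefore vanishes before time $N$, and equals $2^j(1-|j-2^N|)_+$ at time $N+j$. It is an impulse of height $G_1=2^{2^N}$ at time $t_1=N+2^N\le G_1$. For $i=1,2$, the node $\Sigma(u_i-u_0)$ is nonnegative and equals $N_i$ from time $N$ on.

**One instruction.** Suppose that we have an impulse $I_i$ of height $G_i$ at time $t_i\le G_i$. Suppose also that each value available to instruction $i$ is at most $G_i$ and is stored in a *register*, meaning a nonnegative node or input that equals this value from time $t_i$ on. Both statements hold for $i=1$.

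For an operand $X$, let $\hat X$ be the minimum of its register and $I_i$. This is an impulse of height $X$ at time $t_i$. Each operation is implemented with fresh nodes.

*Sum and truncated difference.* Use $\Sigma(\hat X+\hat Y)$ and $\Sigma(\hat X-\hat Y)_+$.

*Quotient.* Let $\psi=\Sigma\hat Y$ and $\omega=\Sigma(\hat X-\psi)$. Both vanish through time $t_i$. At time $t_i+1+j$ they equal $Y$ and $X-jY$. The node
$$\Sigma\big(\min(1,\ \psi,\ \omega-\psi+1)\big)_+$$
counts the integers $j\ge0$ with $Y\ge1$ and $(j+1)Y\le X$. Its final value is $\lfloor X/Y\rfloor$.

*Power.* Let
$$\psi^+=2\psi+\min(1,I_i),\qquad \omega^+=2\omega-2\psi+\hat X .$$
Both vanish through time $t_i$. At time $t_i+1+j$ they equal $2^j$ and $2^j(X-j)$. Hence $(\psi-|\omega|)_+$ is an impulse of height $2^X$ at time $t_i+1+X$. Applying $\Sigma$ gives a register for $2^X$.

In every case the result is at most $4^{G_i}$, and its register is final by time $t_i+2+G_i$.

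**The next impulse.** Apply the power construction with $2I_i$ in place of $\hat X$. This gives an impulse $I_{i+1}$ of height $G_{i+1}=4^{G_i}$ at time $t_{i+1}=t_i+1+2G_i$. We have
$$t_i+2+G_i\ \le\ t_{i+1}\ \le\ 1+3G_i\ \le\ G_{i+1},$$
so the hypotheses hold for instruction $i+1$.

**The output.** Let $X$ be the register of the last result. The last node is
$$\Sigma\big(2\min(1,X,I_{m+1})-\min(1,I_{m+1})\big).$$
It is $0$ through time $t_{m+1}$. Afterward it equals $1$ if $f(N_1,N_2)>0$, and $-1$ otherwise. Since $4^G\le2^{2^G}$ for integers $G\ge1$, we have $t_{m+1}\le G_{m+1}\le\operatorname{tow}_{2m+2}(N)$. Each instruction adds a bounded number of nodes, with drives of bounded size. ∎

### Proof of Lemma 3

We drop the index $i$. Let $\tilde g=K^{-1}\log_2\hat g$ and $\tilde h=K^{-1}\log_2\hat h$. A sum of two positive numbers lies between their maximum and twice their maximum. Induction on the expression therefore gives $|\tilde g-g|\le S/K$, and likewise for $h$ when there is a hold.

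The ratio in the statement has the three forms
$$\Omega=\frac{Az^d+Hz^d\bar z^d}{B\bar z^d+Hz^d\bar z^d}=\frac{Az^d}{B\bar z^d}\cdot\frac{1+H\bar z^d/A}{1+Hz^d/B}=\frac{1+A/(H\bar z^d)}{1+B/(Hz^d)},$$
where the last is used only for nodes with a hold. Put $\tilde v=K^{-1}\log_2\Omega$, so that $|v^+-\tilde v|\le1/K$.

By the first form, $\Omega$ lies between $1$ and $Az^d/(B\bar z^d)$. Thus $\tilde v$ lies between $0$ and $dv+\tilde g$. This gives (R1), because $(S+1)/K\le1$.

By the second form,
$$|\tilde v-dv-\tilde g|\le K^{-1}\log_2\big(1+2^{K(\tilde h+|\tilde g|)}\big)\le(\tilde h+|\tilde g|)_++1/K .$$
Hence $|v^+-dv-g|\le(h+|g|)_++(3S+2)/K$, which gives (R2).

Finally, suppose that $h\ge d|v|+|g|$. Since $\min(z,\bar z)\ge2^{-K|v|-1}$, both $A/(H\bar z^d)$ and $B/(Hz^d)$ are at most
$$2^{d+K(d|v|+|\tilde g|-\tilde h)}\le2^{d+2S}.$$
By the third form, $|v^+|\le(d+2S+2)/K\le1$, which is (R3). ∎
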